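# Which Ratings Determine a Nonlinear Inductive Matrix Completion Model?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recommendation system must learn from whichever user-item pairs happen to be rated. Nonlinear inductive matrix completion models a rating as the inner product of two neural embeddings, and its known guarantees require sufficiently many randomly placed ratings. We ask which sets of rated pairs determine the two networks. To every observation pattern we attach an integer, its *surplus*, computed from the degrees, the rank in the ordinary matrix completion matroid, and the number of weights in each network. For sigmoid and tanh, with generic features and weights, the Hessian at the ground truth is positive definite if and only if the surplus is nonnegative. A negative surplus gives a manifold of exact fits, whose dimension we determine. A positive surplus makes the ground truth the only global minimizer, up to relabeling neurons. These results hold for bias-free networks of any depth, provided no hidden layer is narrower than the embedding. For uniform sampling they yield an explicit sharp threshold in the numbers of users, items and ratings.

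## 1 Introduction

Inductive matrix completion (IMC) predicts ratings from user and item features, so it can serve users and items that have no ratings yet [JD13]. Its nonlinear version (NIMC) uses the prediction function
$$A(x,y)=\langle \mathcal U(x),\mathcal V(y)\rangle, \tag{1}$$
where the *towers* $\mathcal U,\mathcal V$ are neural networks with values in $\mathbb R^k$.

Zhong, Song, Jain and Dhillon [ZSJD18] studied one-layer towers with $d$-dimensional Gaussian features and $k\le d$. They found that sigmoid and tanh remove the continuous symmetry of the linear model. With order $d\log^2 d$ users, items and uniformly sampled ratings, times factors depending on $k$ and on condition numbers, the Hessian at the ground truth is positive definite.

Whether the symmetry is removed depends on where the ratings lie. Suppose $d$ users rate all of $d$ items. These $d^2$ ratings determine every prediction of linear IMC. A one-layer tower, however, can move the embeddings of $d$ users freely. The NIMC Hessian therefore still has a kernel of dimension $k^2$, and moving along the corresponding exact fits changes the predictions for new users. In contrast, $2kd$ ratings on disjoint pairs give a positive definite Hessian. This raises a question: *which observation patterns determine the model?*

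In this paper, we show that there are only three obstructions. The ratings may say too little about the user embeddings, about the item embeddings, or about the rank-$k$ matrix they form together. Each obstruction is one inequality, and the architecture enters only through the two numbers of weights. If all three inequalities hold, the model is locally determined. If they hold strictly, it is globally determined.

The difficulty is that the observations are not independent experiments. Changing one user's features changes all of that user's ratings, and all neurons of a layer read the same input. The usual argument that each new generic sample removes one degree of freedom is therefore unavailable. We instead combine the stresses of rigidity theory with the fact that sigmoid and tanh are rational functions of $e^t$.

### 1.1 Related work

*Collaborative filtering*: Recovery guarantees for linear IMC appear in [JD13, ZN22, YM26]. For NIMC, the closest works are [ZSJD18] and its semiparametric extension [NLY+20]. They give sufficient conditions for one-layer towers under random sampling. They also bound eigenvalues and analyze algorithms, which we do not.

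Without features, deterministic patterns are studied in [SC10, KTT15, PBN16], and we use the completion matroid from that literature. Peled [Pel26] computed the asymptotic rank of sparse random graphs in the related rigidity matroid. Our threshold needs the bipartite completion analogue. We prove it for completeness and claim no novelty for that step.

*Neural networks*: Fefferman [Fef94] showed that a generic deep tanh network is determined by the function it computes. Sontag [Son02] showed that $2p+1$ generic experiments suffice to identify an analytic model with $p$ parameters. Grohs and Trödler [GT26] give finite-sample identifiability results for tanh networks. Generic Jacobian ranks are studied in [MT24, Mad24]. These results concern one network whose inputs can be varied independently, whereas our two networks are coupled through an arbitrary graph.

*Techniques*: Comparing two solutions through their common stresses is due to Connelly [Con05]. That stresses stay constant along a family of solutions is the idea of Terracini's lemma; see [CC02]. The differential algebra comes from Ax [Ax71] and Rosenlicht [Ros76].

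**Notations.** We write $[n]=\{1,\dots,n\}$, $\circ$ for the entrywise product, and $\mathrm{Po}(\lambda)$ for a Poisson variable. "Almost every" refers to Lebesgue measure.

**Roadmap.** Section 2 defines the model and the surplus. Section 3 states the results, and Section 4 evaluates them on specific patterns. The proofs are in the Appendix.

## 2 Problem Formulation

There are $n_1$ users and $n_2$ items. Their features $x_i,y_j$ are the rows of $X\in\mathbb R^{n_1\times d_1}$ and $Y\in\mathbb R^{n_2\times d_2}$. The user tower is
$$\mathcal U(x)=\phi\big(U_L^\top\cdots\phi(U_1^\top x)\big),\qquad U_\ell\in\mathbb R^{k_{\ell-1}\times k_\ell},\quad k_0=d_1,\quad k_L=k.$$
The item tower has the same form, with its own depth, widths and weights. Throughout, **$\phi$ is sigmoid or tanh, and every hidden width is at least $k$**. We assume no relation between $k$ and $d_1,d_2$.

Let $W$ collect all weights, and let $A_W$ be the function (1). The towers have $p_1$ and $p_2$ weights, and $p=p_1+p_2$. The model of [ZSJD18] has one layer per tower, so $p_1=kd_1$, $p_2=kd_2$, and the width condition is vacuous.

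Given a ground truth $W^*$ and a pattern $\Omega\subseteq[n_1]\times[n_2]$, the empirical risk is
$$f_\Omega(W)=\sum_{(i,j)\in\Omega}\big(A_W(x_i,y_j)-A_{W^*}(x_i,y_j)\big)^2 .$$
View $\Omega$ as a bipartite graph and set
$$\mu_1=\sum_{i\in[n_1]}\min\{k,\deg i\},\qquad \mu_2=\sum_{j\in[n_2]}\min\{k,\deg j\}.$$
Let $r_k$ be the generic rank of the Jacobian of $(P,Q)\mapsto(PQ^\top)_\Omega$, where $P\in\mathbb R^{n_1\times k}$ and $Q\in\mathbb R^{n_2\times k}$. This is the rank of $\Omega$ in the rank-$k$ completion matroid. It involves no features or activations, and it can be computed in randomized polynomial time [KTT15]. The *surplus* is
$$s=\min\{\,r_k-p_1-p_2,\ \ \mu_1-p_1,\ \ \mu_2-p_2\,\}.$$

**Theorem 2.1 (Informal Identifiability Guarantee).** *For generic features and weights, the ratings on $\Omega$ determine the model locally if and only if $s\ge0$. They determine it globally if $s\ge1$.*

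## 3 Main Results

Two examples show the limits of such a statement.

**Counter Example 1)** For linear and ReLU activations, the Hessian at a generic ground truth is singular for every $\Omega$, because one tower can be scaled up and the other down. So the proof must use more than a count of parameters.

**Counter Example 2)** Surplus zero does not imply uniqueness. Take one-layer towers with $k=d_1=d_2=1$, and two disjoint pairs with $x_1=y_1=1$ and $x_2=y_2=2$. The ratings $\phi(u)\phi(v)$ and $\phi(2u)\phi(2v)$ are unchanged when $u$ and $v$ are swapped. With $g=\phi'/\phi$, the ratio $g(2u)/g(u)$ is nonconstant, so their Jacobian is invertible at generic $u,v>0$. By the implicit function theorem, the second solution persists on an open set of features and weights.

### 3.1 Rank of the Hessian

**Theorem 3.1 (Rank of the Hessian for Sigmoid and Tanh).** *For every $\Omega$ and almost every $(X,Y,W^*)$,*
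$$\operatorname{rank}\nabla^2f_\Omega(W^*)=\min\{\,p_1+p_2,\ \ p_1+\mu_2,\ \ \mu_1+p_2,\ \ r_k\,\}. \tag{2}$$
*Thus the Hessian is positive definite if and only if $s\ge0$. If $s<0$, the global minimizers near $W^*$ form a manifold of dimension $-s$, and they define pairwise different rating functions.*

**Remark.** The proof shows that each tower is in one of two states. Either all its weights are locally determined, or it can be replaced by a table of free embeddings without changing the rank. The four combinations give the four terms of (2).

Adding a pair to $\Omega$ in (2) tells us whether its rating is locally determined. In particular, when $r_k$ is strictly the smallest term, the determined ratings are exactly those determined by rank-$k$ completion without any features.

### 3.2 Uniqueness of the Global Minimizer

A *relabeling matrix* is a permutation matrix for sigmoid, and a signed permutation matrix for tanh. A *relabeling* of $W$ replaces each $U_\ell$ by $\Lambda_{\ell-1}^{-1}U_\ell\Lambda_\ell$, where the $\Lambda_\ell$ are relabeling matrices and $\Lambda_0=I$. It does the same in the item tower, using the same matrix at the two output layers. Relabeling does not change $A_W$.

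**Theorem 3.2 (Global Identifiability).** *If $s\ge1$, then for almost every $(X,Y,W^*)$, every global minimizer of $f_\Omega$ is a relabeling of $W^*$.*

**Remark.** No genericity is assumed of the competing minimizer. The graph may be disconnected, and the rating matrix need not be completable from its low rank alone.

For one-layer towers, Theorems 3.1 and 3.2 hold for *every* pair of full-column-rank weight matrices and almost every $(X,Y)$. Indeed, the substitutions $(X,U)\mapsto(Xg^{-1},gU)$ with $g\in GL_{d_1}$, and their item counterparts, preserve the conclusions and preserve null sets. They act transitively on such pairs, so the claim follows from Fubini's theorem.

### 3.3 Sharp Threshold for Uniform Sampling

Let $F(\lambda)=\Pr[\mathrm{Po}(\lambda)\ge k]$ and $G(\lambda)=\mathbb E(\mathrm{Po}(\lambda)-k)_+$. Given $\lambda_1,\lambda_2>0$, let $(q_1^*,q_2^*)$ be the largest solution in $[0,1]^2$ of $q_1=F(\lambda_1q_2)$ and $q_2=F(\lambda_2q_1)$. Define
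$$\Phi(q_1,q_2)=\frac{G(\lambda_1q_2)}{\lambda_1}+\frac{G(\lambda_2q_1)}{\lambda_2}-q_1q_2,$$
$$\rho=1-\max\{0,\Phi(q_1^*,q_2^*)\},\qquad \rho_a=1-\frac{G(\lambda_a)}{\lambda_a}.$$

**Theorem 3.3 (Sharp Threshold).** *Fix $k$, and let $\Omega$ consist of $m$ pairs drawn uniformly with replacement. Suppose $m\to\infty$, $m/n_a\to\lambda_a\in(0,\infty)$ and $p_a/m\to\pi_a<\infty$ for $a=1,2$. Then, in probability,*
$$s/m\to\min\{\rho-\pi_1-\pi_2,\ \rho_1-\pi_1,\ \rho_2-\pi_2\}.$$
*For generic features and weights, a positive limit therefore gives a positive definite Hessian and a unique minimizer up to relabeling, with probability tending to one. A negative limit gives a continuum of minimizers with probability tending to one.*

## 4 Examples

**Disjoint pairs.** Here $r_k=\mu_1=\mu_2=|\Omega|$, so $s=|\Omega|-p$. This is the familiar count for independent experiments.

**Fewest users and items.** Take one-layer towers, $n_1,n_2\ge k$, and all ratings. Then $r_k=k(n_1+n_2-k)$, so the Hessian is positive definite exactly when
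$$n_1\ge d_1,\qquad n_2\ge d_2,\qquad n_1+n_2\ge d_1+d_2+k.$$
Strict inequalities give global uniqueness. Nonlinearity thus costs $k$ extra users or items over linear IMC, and they can be split freely between the two sides.

Observing only $k$ full rows and $k$ full columns gives the same surplus. When $n_1+n_2=d_1+d_2+k$, this pattern has exactly $p$ ratings.

**Balanced random sampling.** Let $n_1=n_2=n$, $p_1=p_2$ and $\lambda=m/n$. Since $r_k\le\mu_1+\mu_2$, the threshold curve is $n\lambda\rho=p$. For $k=2$, one finds numerically that $\rho=1$ up to $\lambda\approx3.588$. For one-layer towers with $d_1=d_2=d$, it follows that $(4+o(1))d$ ratings suffice once $n/d$ exceeds about $1.115$. As $n/d$ decreases to $1$, the required number of ratings per weight diverges.

## 5 Conclusion

We characterized the observation patterns that locally determine a generic sigmoid or tanh NIMC model, and showed that one more unit of surplus determines it globally. The results concern exact ratings and give no efficient recovery algorithm. We leave open the conditioning of the Hessian near the threshold, the classification of uniquely solvable patterns of surplus zero, and extensions to biases and ReLU.

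# Appendix

## A Notation

A *vertex* is a user or an item. In Appendices A–E we delete isolated vertices, which affects neither $f_\Omega$ nor $s$. Formulas written for the user tower also apply to the item tower.

We add an auxiliary offset to every preactivation:
$$H^0=X,\qquad T^\ell=H^{\ell-1}U_\ell+Z^\ell,\qquad H^\ell=\phi(T^\ell).$$
The actual model has $Z=0$. Let $P,Q$ be the output matrices of the two towers, and let $A=(PQ^\top)_\Omega$ be the vector of observed ratings.

A *site* $\alpha$ is a vertex together with a neuron of its tower, so sites index the entries of $T$ and $Z$. Put $E_\alpha=e^{T_\alpha}$. Then $H_\alpha$ is a nonconstant rational function of $E_\alpha$. Also $\phi'=\psi(\phi)$, where $\psi(h)=h-h^2$ for sigmoid and $\psi(h)=1-h^2$ for tanh.

Let $K=\mathbb R(X,Y,W,E)$, a field of functions of $(X,Y,W,Z)$. Its generators are algebraically independent, because the offsets let $T$ take any value. It is closed under the commuting derivations $\partial_w=\partial/\partial w$, for weights $w$, and $\partial_\alpha=\partial/\partial Z_\alpha$.

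Let $J$ be the matrix with columns $\partial_wA$. A *stress* is a vector $\omega\in K^\Omega$ with $\omega^\top J=0$. Its *load* is the vector $c$ with $c_\alpha=\omega^\top\partial_\alpha A$. By the chain rule, every load satisfies
$$(H^{\ell-1})^\top c^\ell=0\qquad(1\le\ell\le L), \tag{3}$$
$$c^\ell=\psi(H^\ell)\circ(c^{\ell+1}U_{\ell+1}^\top)\quad(\ell<L),\qquad c^L_{ia}=\psi(P_{ia})\sum_{j:(i,j)\in\Omega}\omega_{ij}Q_{ja}. \tag{4}$$

## B Preliminaries

For fields $K_0\subseteq K_1$ of characteristic zero, the *differentials of $K_1$ over $K_0$* form the $K_1$-vector space generated by symbols $\mathrm dg$, subject to the sum rule, the product rule and $\mathrm dK_0=0$. Each derivation $\partial$ of $K_1$ that vanishes on $K_0$ defines a linear functional $\mathrm dg\mapsto\partial g$.

**Fact B.1** ([Ros76, Proposition 4], after [Ax71]). *Suppose $\sum_a\gamma_a\,\mathrm de_a/e_a=\mathrm dg$, with $\gamma_a\in K_0$, $e_a\in K_1^\times$ and $g\in K_1$. If the $\gamma_a$ are linearly independent over $\mathbb Q$, then every $e_a$ is algebraic over $K_0$.*

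For arbitrary $\gamma_a\in K_0$, expand them in a basis of the additive group they generate. The fact then says that $\gamma$ is a $K_0$-linear combination of integer vectors $\zeta$ for which $\prod_ae_a^{\zeta_a}$ is algebraic over $K_0$. We use it in this form.

**Fact B.2.** *If a derivation, applied entrywise, maps a subspace of $K_1^N$ into itself, then it annihilates the reduced echelon basis of that subspace.*

*Proof.* The derivative of a basis vector lies in the subspace and is zero at every pivot. ∎

The next lemma is the central step of [Ax71].

**Lemma B.3.** *Let $\mathbb L$ be the fraction field of the real analytic functions on a ball. For analytic functions $t_a$, put $\eta_a=\mathrm d(e^{t_a})/e^{t_a}-\mathrm dt_a$, a differential of $\mathbb L$ over $\mathbb R$. If $\sum_a\gamma_a\eta_a=0$ with $\gamma_a\in\mathbb L$, then $\gamma$ is an $\mathbb L$-linear combination of integer vectors $\zeta$ with $\zeta\cdot t$ constant.*

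*Proof.* A coordinate derivative $\partial$ acts on differentials by the Lie derivative $g\,\mathrm dh\mapsto(\partial g)\mathrm dh+g\,\mathrm d(\partial h)$. This sends $\eta_a$ to $\mathrm d(\partial e^{t_a}/e^{t_a})-\mathrm d(\partial t_a)=0$. The space of relations $\gamma$ is therefore closed under every $\partial$, so by Fact B.2 it has a real basis. For real $\gamma$, apply Fact B.1 with $g=\gamma\cdot t$. An analytic function $e^{\zeta\cdot t}$ that is algebraic over $\mathbb R$ is constant. ∎

**Lemma B.4.** *Set $Z=0$ and fix an integer $q\ge1$. The features, the weights and the functions $e^{T_\alpha/q}$ are algebraically independent over $\mathbb R$ on every nonempty open set of $(X,Y,W)$.*

*Proof.* By analyticity, a relation on an open set holds everywhere. Adjoin the exponentials one layer at a time, going upward in each tower. Suppose the next layer has input $H$ and weights $U$. By induction, the entries of $H$ are algebraically independent. Neither $H$ nor the earlier exponentials depend on $U$.

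A relation has the form $\sum_\zeta a_\zeta\exp(\langle H^\top\zeta,U\rangle/q)=0$. Here the $\zeta$ are distinct integer matrices, and the $a_\zeta$ are polynomials in the features, weights and earlier exponentials. For almost all values of the variables other than $U$, the frequencies $H^\top\zeta$ are distinct. Exponentials with distinct frequencies are linearly independent over polynomials in $U$. So each $a_\zeta$ vanishes as a function, and by induction as a polynomial. ∎

In particular, setting $Z=0$ preserves the rank of every matrix over $K$.

## C Proof Sketch

1) Along a motion that preserves the ratings, stresses and loads can be taken constant. Fact B.1 then gives integer relations among the velocities at each neuron separately.

2) Integer relations survive differentiation with respect to that neuron's inputs. This shows that a tower carrying any load cannot move, which gives Theorem 3.1.

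3) Two exact fits have the same stresses. With positive surplus, there are enough loads for Lemma B.3 to make one fit's preactivations an affine function of the other's. Only relabelings have this property, which gives Theorem 3.2.

## D Rank of the Hessian

### D.1 Separating the neurons

A *flex* is a derivation
$$D=\sum_wB_w\partial_w+\sum_\alpha M_\alpha\partial_\alpha,\qquad B_w\in K,\quad M_\alpha\in\mathbb R,$$
with $DA=0$. A real vector $M$ belongs to some flex exactly when $\sum_\alpha M_\alpha\partial_\alpha A$ lies in the column space of $J$. Equivalently, $M$ is orthogonal to every load.

The velocities $\dot T_\alpha=DE_\alpha/E_\alpha\in K$ satisfy
$$\dot T^\ell=H^{\ell-1}B^\ell+\big(\psi(H^{\ell-1})\circ\dot T^{\ell-1}\big)U_\ell+M^\ell, \tag{5}$$
with the convention $\dot T^0=M^0=0$. A *block* consists of all sites of one hidden neuron, or of all sites of the $a$-th output neurons of both towers.

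**Lemma D.1.** *For every flex, load $c$, block $\nu$ and derivation $\delta$ of $K$,*
$$\sum_{\alpha\in\nu}c_\alpha\,\delta\dot T_\alpha=0.$$

*Proof.* Let $\partial$ be any $\partial_w$ or $\partial_\alpha$. Since $M$ is constant, differentiating $DA=0$ gives $D\partial A=-J\,\partial B$. Hence every stress satisfies
$$D(\omega^\top\partial A)=(D\omega)^\top\partial A.$$
Taking $\partial=\partial_w$ shows that $D\omega$ is a stress. The lemma is linear in $\omega$, so by Fact B.2 we may assume $D\omega=0$. Taking $\partial=\partial_\alpha$ now gives $Dc=0$.

Thus $\omega$ and $c$ have entries in the field $K_0=\ker D$. Take differentials of $K$ over $K_0$, and note that $\mathrm dH_\alpha=\psi(H_\alpha)\,\mathrm dE_\alpha/E_\alpha$. For the $a$-th output block, (4) gives
$$\sum_{\alpha\in\nu}c_\alpha\frac{\mathrm dE_\alpha}{E_\alpha}=\mathrm d\sum_{(i,j)\in\Omega}\omega_{ij}P_{ia}Q_{ja}.$$
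For neuron $a$ of a hidden layer $\ell$, (4) and (3) give
$$\sum_{\alpha\in\nu}c_\alpha\frac{\mathrm dE_\alpha}{E_\alpha}=\sum_b(U_{\ell+1})_{ab}\ \mathrm d\sum_iH^\ell_{ia}c^{\ell+1}_{ib}=0.$$

In both cases, Fact B.1 writes $(c_\alpha)_{\alpha\in\nu}$ as a combination of integer vectors $\zeta$ with $\prod E_\alpha^{\zeta_\alpha}$ algebraic over $K_0$. The derivation $D$ annihilates every element algebraic over its kernel, so $\sum\zeta_\alpha\dot T_\alpha=0$. Applying $\delta$ gives $\sum\zeta_\alpha\delta\dot T_\alpha=0$. Taking the same combination of these equations proves the lemma. ∎

### D.2 A loaded tower cannot move

A vertex is *loaded* if some load is nonzero at one of its sites. A tower is loaded if one of its vertices is.

**Lemma D.2.** *At each site of a loaded vertex, some load is nonzero. If the user tower is loaded, then more than $k_\ell$ users are loaded, for every $0\le\ell<L$.*

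*Proof.* By (4), the load of user $i$ at layer $\ell$ is its output load multiplied by
$$\operatorname{diag}(\psi(H_i^\ell))U_{\ell+1}\cdots\operatorname{diag}(\psi(H_i^{L-1}))U_L.$$
This matrix has full column rank $k$. To see this, specialize the weights to rectangular identity matrices and use that the hidden widths are at least $k$. So a load that is nonzero at $i$ is nonzero in every layer of $i$.

Now permute the neurons of a layer together with their weights and offsets, doing so in both towers for the output layer. This is an automorphism of $K$ that fixes $A$. It maps stresses to stresses and permutes the supports of their loads accordingly. This proves the first claim.

By (3), the loaded rows of $H^\ell$ are linearly dependent. Their entries are algebraically independent, so there are more than $k_\ell$ of them. ∎

**Lemma D.3.** *Every flex has $B=0$ on each loaded tower, and $M=0$ at the hidden sites of each loaded vertex.*

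*Proof.* We show by induction on $\ell$ that $B^\ell=0$ and that $M^{\ell-1}$ vanishes on loaded vertices. We treat the hidden layers of all loaded towers first, and the output layers last.

Say the tower is the user tower. Let $I$ be its set of loaded users, and write $H=H^{\ell-1}$. By (5) and induction, for $i\in I$,
$$\dot T^\ell_{ib}=\sum_aH_{ia}B^\ell_{ab}+\sum_a\psi(H_{ia})M^{\ell-1}_{ia}(U_\ell)_{ab}+M^\ell_{ib}. \tag{6}$$
Fix $i\in I$ and $a$. The entry $H_{ia}$ depends on a single generator of $K$. Let $\delta$ be the partial derivative in that generator, with the other generators held fixed, scaled so that $\delta H_{ia}=1$.

Apply Lemma D.1 to the block of neuron $b$. Only loaded vertices contribute, and the terms containing $\delta B^\ell$ cancel by (3). If $\ell=L$, the block may also contain loaded items. They satisfy their own version of (6), in which $\delta$ acts only on $B$, so their total contribution also vanishes by (3). What remains is
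$$c^\ell_{ib}\Big(B^\ell_{ab}+\psi'(H_{ia})M^{\ell-1}_{ia}(U_\ell)_{ab}\Big)=0.$$

This holds for every load, so the bracket vanishes by Lemma D.2. Therefore $\psi'(H_{ia})M^{\ell-1}_{ia}$ is the same for all $i\in I$. But $|I|\ge2$, the $H_{ia}$ are algebraically independent, $\psi'$ is nonconstant, and $M$ is real. Hence $M^{\ell-1}_{ia}=0$, and then $B^\ell_{ab}=0$. ∎

### D.3 Proof of Theorem 3.1

At $W^*$ the Hessian is $2J^\top J$. By Lemma B.4 and analyticity, its rank is almost everywhere the rank of $J$ over $K$.

Let $R$ have the columns $\partial_\alpha A$ for output sites $\alpha$. For a set $S\subseteq\{1,2\}$ of towers, let $J_S,R_S$ be the corresponding submatrices, and let $p_S=\sum_{a\in S}p_a$.

Up to nonzero column factors, $R$ is the Jacobian of $(P,Q)\mapsto(PQ^\top)_\Omega$ at algebraically independent entries. So $\operatorname{rank}R=r_k$. The matrix $R_{\{a\}}$ is block diagonal, with a generic $\deg v\times k$ block for each vertex $v$ of tower $a$. So its rank is $\mu_a$. The four terms of (2) are thus the numbers $p_S+\operatorname{rank}R_{S^c}$. Each bounds $\operatorname{rank}J$ from above, since $\operatorname{col}J_{S^c}\subseteq\operatorname{col}R_{S^c}$ by the chain rule.

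Now let $S$ be the set of loaded towers. Lemma D.3 with $M=0$ gives $\operatorname{rank}J=p_S+\operatorname{rank}J_{S^c}$. If $\alpha$ is an output site of an unloaded tower, the unit vector at $\alpha$ is orthogonal to all loads. It therefore belongs to a flex, and this flex has $B=0$ on $S$. Hence $\partial_\alpha A\in\operatorname{col}J_{S^c}$. We conclude that
$$\operatorname{rank}J=p_S+\operatorname{rank}R_{S^c}, \tag{7}$$
which proves (2).

The rank is locally constant wherever it is maximal. When $s<0$, the constant rank theorem gives a manifold of minimizers of dimension $-s$. Finally, (2) applied to $p$ disjoint pairs shows that $W\mapsto A_W$ is injective near almost every $W^*$. ∎

## E Uniqueness of the Global Minimizer

Assume $s\ge1$. Then $p$ is strictly the smallest term of (2), so by (7) both towers are loaded.

**Lemma E.1.** *No nonzero real vector $M$ is orthogonal to all loads.*

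*Proof.* Such an $M$ belongs to a flex, which has $B=0$ by Lemma D.3. First suppose $M$ is supported on output sites. For each $(i,j)\in\Omega$,
$$\sum_a\big(M_{ia}\psi(P_{ia})Q_{ja}+M_{ja}P_{ia}\psi(Q_{ja})\big)=0.$$
The coefficients of $P_{ia}^2Q_{ja}$ and $P_{ia}Q_{ja}^2$ give $M=0$. Applied to unit vectors, this shows that every vertex is loaded. By Lemma D.3, any $M$ orthogonal to all loads is then supported on output sites, and so is zero. ∎

### E.1 Two solutions have affinely related preactivations

Suppose Theorem 3.2 fails. Consider the tuples $(X,Y,W,W')$ in which $W'$ gives the same ratings on $\Omega$ as $W$ but is not a relabeling of it. They form an open subset of a real analytic set, hence a countable union of analytic submanifolds. Their projection to $(X,Y,W)$ is not null. By Sard's theorem, the projection is a submersion at some point of one of these submanifolds. So on some ball there is an analytic choice $W'=W'(X,Y,W)$.

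Let $\mathbb L$ be the fraction field of the analytic functions on this ball. Setting $Z=0$ embeds $K$ in $\mathbb L$, by Lemma B.4. From now on, a prime on a network quantity means evaluation at $W'$.

**Lemma E.2.** *As vectors indexed by sites, $T'=CT+\beta$ for an invertible rational matrix $C$ and a real vector $\beta$.*

*Proof.* Differentiating $A=A'$ gives $J=J'\,\partial W'/\partial W$. Since $J$ has rank $p$, the last factor is invertible. So each stress $\omega$ also satisfies $\omega^\top J'=0$. Let $c$ be its load, and put $c'_\alpha=\omega^\top(\partial_\alpha A)'$.

Take differentials of $\mathbb L$ over $\mathbb R$, and set $\eta_\alpha=\mathrm dE_\alpha/E_\alpha-\mathrm dT_\alpha$. Then
$$\mathrm dH^\ell=\psi(H^\ell)\circ\big((\mathrm dH^{\ell-1})U_\ell+H^{\ell-1}\mathrm dU_\ell+\eta^\ell\big).$$
This is the ordinary chain rule with $\eta$ in place of $\mathrm dZ$. Therefore $\omega^\top\mathrm dA$ equals $\sum c_\alpha\eta_\alpha$ plus a combination of differentials of features. The weight terms vanish because $\omega$ is a stress. The same holds with primes, so
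$$\sum_\alpha c_\alpha\eta_\alpha-\sum_\alpha c'_\alpha\eta'_\alpha=\sum_xg_x\,\mathrm dx,$$
where $x$ ranges over the entries of $X,Y$ and $g_x\in\mathbb L$. The functional defined by $\partial/\partial x$ annihilates every $\eta_\alpha$ and $\eta'_\alpha$, so $g_x=0$.

By Lemma B.3, $(c,-c')$ is a combination of integer vectors $(\zeta,\zeta')$ with $\zeta\cdot T+\zeta'\cdot T'$ constant. A real vector orthogonal to all such $\zeta$ is orthogonal to all loads, hence zero by Lemma E.1. So these $\zeta$ span the whole space, and $T=C_0T'+\text{const}$ for a rational square matrix $C_0$. By Lemma B.4, no nonzero rational combination of the $T_\alpha$ is constant. Thus $C_0$ is invertible. ∎

### E.2 The affine map is a relabeling

**Lemma E.3.** *Let $\Lambda,\Gamma$ be real square matrices with $\Lambda$ invertible. If $\phi(t)=\phi(t\Lambda)\Gamma$ for all row vectors $t$, then $\Lambda$ is a relabeling matrix.*

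*Proof.* Substitute $z=t\Lambda$. For each column $\kappa$ of $\Lambda^{-1}$, we get an identity $\phi(\sum_b\kappa_bz_b)=\sum_b\gamma_b\phi(z_b)$. Mixed second derivatives show that only one $\kappa_b$ is nonzero. Hence $\phi(\kappa_bz_b)=\gamma_b\phi(z_b)$. The first two nonzero Taylor coefficients give $\kappa_b=1$ for sigmoid and $\kappa_b=\pm1$ for tanh. ∎

**Lemma E.4.** *In each tower, $T'^\ell=T^\ell\Lambda_\ell$ for invertible rational matrices $\Lambda_\ell$. For hidden layers, $\Lambda_\ell$ is a relabeling matrix.*

*Proof.* Fix $0\le\ell<L$, and if $\ell\ge1$ assume $T'^\ell=T^\ell\Lambda_\ell$. Write the rows of $H=H^\ell$ and $H'=H'^\ell$ as $h(t_i)$ and $\tilde h(t_i)$, as follows.

- For $\ell=0$, we take $t_i=x_i$, and both maps are the identity.
- For $\ell\ge1$, we take $t_i=T_i^\ell$, $h(t)=\phi(t)$ and $\tilde h(t)=\phi(t\Lambda_\ell)$.

Let $q$ be a common denominator of $C$. Let $\mathbb F$ be the field generated over $\mathbb R$ by $X$ if $\ell=0$, and by the entries of $e^{T^\ell/q}$ otherwise. It contains the entries of $H$ and $H'$. By Lemma B.4, a polynomial identity among these entries holds for all real $t_1,\dots,t_{n_1}$. In particular, the entries of $H'$ are algebraically independent. Since $n_1>k_\ell$ by Lemma D.2, the column space of $H'$ contains no nonzero real vector.

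*Step 1: only layer $\ell+1$ appears.* By Lemma E.2, a column of $T'^{\ell+1}=H'U'_{\ell+1}$ can be written as
$$z_0+\sum_\nu C_\nu H_\nu u_\nu .$$
Here $\nu$ ranges over the neurons of both towers, with input matrices $H_\nu$ and weight vectors $u_\nu$. The matrices $C_\nu$ are rational and $z_0$ is real.

Let $y\in\mathbb F^{n_1}$ satisfy $y^\top H'=0$. By Lemma B.4 we may compare coefficients of the weights, which gives $y^\top z_0=0$ and $y^\top C_\nu H_\nu=0$. Since $y$ is arbitrary, $z_0$ lies in the column space of $H'$, so $z_0=0$.

If $\nu$ is outside layer $\ell+1$ of this tower, the entries of $H_\nu$ are algebraically independent over $\mathbb F$. Then $y^\top C_\nu=0$ for all such $y$, so $C_\nu=0$. Each remaining matrix $N=C_\nu$ satisfies
$$\operatorname{rank}[\,H',\ NH\,]\le k_\ell\quad\text{for all real }t_1,\dots,t_{n_1}. \tag{8}$$

*Step 2: $N$ is diagonal.* Fix $i$, and choose the other $t_{i'}$ so that their rows of $H'$ have rank $k_\ell$. This holds on a nonempty open set. Take a sequence of values of $t_i$ along which $\tilde h(t_i)\to0$ and $h(t_i)$ converges to some $h_0$. For sigmoid layers, send all coordinates of $t_i\Lambda_\ell$ to $-\infty$ and pass to a subsequence. In the other cases, take $t_i=0$.

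In the limit, (8) forces row $i$ of $NH$ to vanish:
$$N_{ii}h_0+\sum_{i'\ne i}N_{ii'}h(t_{i'})=0.$$
Varying the $t_{i'}$ gives $N_{ii'}=0$ for $i'\ne i$.

*Step 3: $N$ is scalar.* Fix the $t_{i'}$ as above, with $h(t_{i'})\neq0$. They determine a unique $\Gamma$ with $N_{i'i'}h(t_{i'})=\tilde h(t_{i'})\Gamma$ for all $i'\ne i$. By (8),
$$N_{ii}h(t)=\tilde h(t)\Gamma\quad\text{for all }t. \tag{9}$$
Putting $t=t_{i'}$ gives $N_{ii}=N_{i'i'}$.

Thus $T'^{\ell+1}=T^{\ell+1}\Lambda_{\ell+1}$ for a rational matrix $\Lambda_{\ell+1}$. It is invertible because the entries of $T'$ are linearly independent over $\mathbb Q$. In particular some $N$ is nonzero. For $\ell\ge1$, (9) and Lemma E.3 then show that $\Lambda_\ell$ is a relabeling matrix. ∎

*Proof of Theorem 3.2.* Let $\Lambda,\bar\Lambda$ be the matrices of Lemma E.4 at the two output layers. One observed pair and Lemma B.4 give
$$\langle\phi(t\Lambda),\phi(\bar t\bar\Lambda)\rangle=\langle\phi(t),\phi(\bar t)\rangle\quad\text{for all }t,\bar t.$$
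Choose $k$ values of $\bar t$ for which the vectors $\phi(\bar t)$ form a basis. Lemma E.3 shows that $\Lambda$ is a relabeling matrix, and by symmetry so is $\bar\Lambda$. The identity then gives $\Lambda\bar\Lambda^\top=I$, so $\Lambda=\bar\Lambda$.

Finally, $H^{\ell-1}\Lambda_{\ell-1}U'_\ell=H^{\ell-1}U_\ell\Lambda_\ell$, and $H^{\ell-1}$ has full column rank. So $U'_\ell=\Lambda_{\ell-1}^{-1}U_\ell\Lambda_\ell$, and likewise in the item tower. Thus $W'$ is a relabeling of $W$, a contradiction. ∎

## F Proof of Theorem 3.3

The empirical degree distributions converge to Poisson laws, so $\mu_a/m\to\rho_a$. It remains to show $r_k/m\to\rho$. We use the pinning method of [CEG+20] and the scheme of [ASS03].

Put $N=n_1+n_2$, $\lambda=\lambda_1+\lambda_2$ and $\gamma=\lambda_1\lambda_2/\lambda=\lim m/N$. Define a graph $\mathcal G_N$ on $[N]$ as follows. Each vertex is independently a user with probability $\gamma/\lambda_1$ and an item otherwise. Each user-item pair is independently an edge with probability $\lambda/N$.

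Both $\mathcal G_N$ and $\Omega$ are uniform given their numbers of users, items and edges, and these numbers agree up to $o(N)$. So they can be coupled to differ in $o(N)$ edges in expectation. The quantity $\sigma_0=\#\text{edges}-r_k$ changes by at most one per edge, so it concentrates by the bounded differences inequality. It suffices to prove $\mathbb E\sigma_0(\mathcal G_N)/N\to\gamma(1-\rho)$.

### F.1 Lower bound

Every subgraph with $e$ edges and $v$ vertices gives $\sigma_0\ge e-kv$. Delete all vertices of degree at most $k$, and repeat for $t$ rounds.

In the local Poisson tree limit, let $q_1^t$ and $q_2^t$ be the probabilities that a user and an item survive $t$ rounds when their parent edge is retained. These start at $1$ and satisfy $q_1^{t+1}=F(\lambda_1q_2^t)$ and $q_2^{t+1}=F(\lambda_2q_1^t)$. They decrease to $(q_1^*,q_2^*)$. As $N\to\infty$ and then $t\to\infty$, the surviving subgraph has
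$$\frac{\mathbb E(e-kv)}{\gamma N}\to q_1^*q_2^*-\frac k{\lambda_1}\Pr[\mathrm{Po}(\lambda_1q_2^*)>k]-\frac k{\lambda_2}\Pr[\mathrm{Po}(\lambda_2q_1^*)>k].$$
This equals $\Phi(q_1^*,q_2^*)$, because $G(z)=zF(z)-k\Pr[\mathrm{Po}(z)>k]$. Together with $\sigma_0\ge0$, this gives the lower bound.

### F.2 Upper bound

Give the vertices independent Gaussian embeddings $P_i,Q_j\in\mathbb R^k$. *Pin* vertices $1,\dots,\theta$, where $\theta$ is uniform in $[\Theta]$. A *motion* assigns vectors $\xi_v\in\mathbb R^k$, zero at pinned vertices, such that $\xi_i\cdot Q_j+P_i\cdot\xi_j=0$ on all edges. Let $\sigma\ge\sigma_0$ be the number of edges minus the rank of these equations in the unpinned variables.

Let $\Xi_v$ be the space of values of $\xi_v$ over all motions, and call $v$ *frozen* if $\Xi_v=0$. Let $q_1,q_2$ be the frozen fractions of users and items. Below, $o(1)$ refers to $N\to\infty$ followed by $\Theta\to\infty$. The next three steps hold for any edge probability asymptotic to $\lambda/N$.

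**Pinning.** The average of $\dim\Xi_v$ lies in $[0,k]$ and is nonincreasing in $\theta$. By telescoping and exchangeability, pinning $r$ more random vertices changes $\Xi_v$ for an expected fraction at most $kr/\Theta$ of the vertices. Prescribing their types costs a constant factor for fixed $r$.

So for random $v_1,\dots,v_r$, with probability $1-o(1)$, pinning all but any one of them leaves the space of that one unchanged. On this event, motions realize every value in $\Xi_{v_1}\times\dots\times\Xi_{v_r}$.

**Adding a vertex.** Attach a new vertex to such neighbors, $r_0$ of which are frozen. Its embedding is almost surely not orthogonal to any nonzero $\Xi_v$. So the equation of each unfrozen neighbor can be satisfied by adjusting that neighbor's value independently of the others. The remaining $r_0$ equations involve only the new vertex and have rank $\min\{k,r_0\}$.

Hence $\sigma$ increases by $(r_0-k)_+$, and the new vertex is frozen exactly when $r_0\ge k$. The same argument applies to two new users at once. Old spaces $\Xi_v$ shrink no more than if the neighbors were pinned, so $q_1,q_2$ change by $o(1)$ in expectation. Degrees have bounded second moments, so large degrees contribute negligibly.

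**Fixed point.** For two random users $v_1,v_2$,
$$\mathbb E\big(q_1-F(\lambda_1q_2)\big)^2=\mathbb E\prod_{a=1}^2\big(\mathbf 1[v_a\text{ frozen}]-F(\lambda_1q_2)\big)+o(1).$$
Regard these two users as added last. By the previous step, we may replace $q_2$ by its value before they were added, and "frozen" by "has at least $k$ previously frozen neighbors". Given the old graph, these two events are independent, each with probability $F(\lambda_1q_2)+o(1)$. So the expectation is $o(1)$.

**Increment.** Let $\mathcal G'$ have $N$ vertices and edge probability $\lambda/(N+1)$, and measure $q_1,q_2$ in $\mathcal G'$. Adding one vertex gives $\mathcal G_{N+1}$ and raises $\mathbb E\sigma$ by
$$\gamma\,\mathbb E\big[G(\lambda_1q_2)/\lambda_1+G(\lambda_2q_1)/\lambda_2\big]+o(1).$$
Adding each missing edge with a suitable probability, asymptotic to $\lambda/N^2$, gives $\mathcal G_N$. An edge between frozen vertices raises $\sigma$ by one, and no edge lowers it. So this raises $\mathbb E\sigma$ by at least $\gamma\,\mathbb E[q_1q_2]-o(1)$. With $b(q)=\Phi(F(\lambda_1q),q)$, we obtain
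$$\mathbb E\sigma(\mathcal G_{N+1})-\mathbb E\sigma(\mathcal G_N)\le\gamma\,\mathbb E\Phi(q_1,q_2)+o(1)\le\gamma\max_{[0,1]}b+o(1).$$
Summing over $N$ and letting $\Theta\to\infty$ gives $\limsup\mathbb E\sigma_0/N\le\gamma\max b$.

**The maximum.** Since $G'=F$, the derivative $b'(q)$ has the sign of $F(\lambda_2F(\lambda_1q))-q$ for $q>0$. The function $u\mapsto F(e^u)$ is the distribution function of the log-concave density $e^{ku-e^u}/(k-1)!$. So $\log F(e^u)$ is increasing and concave. Consequently
$$u\mapsto\log F(\lambda_2F(\lambda_1e^u))-u$$
is concave, and it is negative at $u=0$. The set where $b'>0$ is therefore empty or an interval with right endpoint $q_2^*$. Since $b(0)=0$, we get $\max b=\max\{0,\Phi(q_1^*,q_2^*)\}=1-\rho$, which matches the lower bound. ∎
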